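# Replayed Proximal Average: Linear Convergence under an Error Bound without Storing Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal average methods minimize a smooth convex function plus $N$ nonsmooth convex terms on $\mathbb R^d$ while storing only a few vectors, but their guarantees are sublinear. Primal-dual splitting methods converge linearly under an error bound on the optimality conditions, but they store a dual variable for every term. We show that this storage is unnecessary, because the dual variables can be regenerated from the digits of the primal iterate.

If the error bound holds with constant $\kappa$, our deterministic method reduces the distance to the primal-dual solution set from $R$ to $\epsilon$ in $\mathcal O(\kappa\log(R/\epsilon))$ passes over the terms, using $\mathcal O(d\log 2\kappa)$ words of memory. For any fixed $\eta\in(0,1]$, it can instead use $\mathcal O(\kappa^{1+\eta}\log(\kappa R/\epsilon))$ passes and $\mathcal O(d)$ words. Words have logarithmic length, and a pass calls each proximal mapping $\mathcal O(\log(R/\epsilon))$ times. In high dimension the first pass bound is optimal among deterministic methods, even those with unlimited memory.

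For polyhedral terms satisfying the error bound on every ball, a second method with large enough parameters converges linearly using a constant number of vectors and two calls per term per pass. In contrast, every deterministic method limited to plain proximal averages has worst-case error $\Omega(1/k^2)$ after $k$ evaluations in dimension at least $5k+1$, even when $\kappa\le100$.

## 1 Introduction

We work in $\mathbb R^d$ and study the multi-term composite convex problem

$$\min_{x\in\mathbb R^d}\; f(x)+\sum_{i=1}^N\alpha_i g_i(B_ix). \tag{1}$$

The weights $\alpha_i>0$ sum to one. Each $g_i$ is a proper closed convex function on $\mathbb R^{d_i}$, where $d_i\le d$, and is accessed through its proximal mapping. The function $f$ is convex with a Lipschitz gradient. After rescaling, we assume that this Lipschitz constant is at most $1$ and that $\sum_i\alpha_iB_i^\top B_i\preceq I$. Taking $B_i=I$ gives the problem of Shen et al. (2017), without their assumption that the $g_i$ are Lipschitz.

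Give the space $\mathbb U$ of dual variables $u=(u_1,\dots,u_N)$ the norm $\|u\|^2=\sum_i\alpha_i\|u_i\|^2$. Put $\mathcal Bx=(B_ix)_i$, so that $\mathcal B^*u=\sum_i\alpha_iB_i^\top u_i$ and $\|\mathcal B\|\le1$. With $h(u)=\sum_i\alpha_ig_i^*(u_i)$, the optimality conditions of (1) read $0\in T(z)$, where $z=(x,u)$ and

$$T(x,u)=\big(\nabla f(x)+\mathcal B^*u,\ \partial h(u)-\mathcal Bx\big).$$

We assume that $Z^*=T^{-1}(0)$ is nonempty. The *error bound* holds with constant $\kappa\ge1$ on a set if

$$\operatorname{dist}(z,Z^*)\le\kappa\|r\|\qquad\text{for all $z$ in that set and all } r\in T(z). \tag{2}$$

Problem (1) includes overlapping group Lasso and graph-guided fused Lasso. In such models $N$ can be far larger than $d$, since a graph on $d$ variables may have order $d^2$ edges. Two families of methods are in use.

The first family averages the proximal mappings of the terms. It includes PA-APG (Yu 2013) and its adaptive version APA-APG (Shen et al. 2017), which was designed for high precision. These methods store a few vectors and converge at the rate $\mathcal O(1/k)$. Restarted smoothing is linearly convergent when the objective has sharp minima, but it has only a polynomial guarantee under quadratic growth (Gilpin, Peña, and Sandholm 2012; Xu et al. 2016). Richardson extrapolation improves the exponent in polyhedral cases (Bach 2020). Davis and Jiang (2024) obtain a local, nearly linear rate with little memory, assuming an active manifold and strict complementarity.

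The second family consists of Douglas–Rachford and primal-dual splittings. Conditions of the form (2) are the standard route to their linear convergence (Liang, Fadili, and Peyré 2016), and restarts give $\mathcal O(\kappa\log(1/\epsilon))$ iterations for linear programming (Applegate et al. 2023). These methods store all of $u$. Indeed, an unconditionally convergent fixed-point splitting that calls each of $N$ monotone resolvents once per iteration must store $N-1$ vectors (Ryu 2020; Malitsky and Tam 2023). Recent designs work at this limit (Xue and Zhang 2026).

We show that the rate of the second family is compatible with the memory of the first. Our **R**eplayed **P**roximal **A**verage (RPA) method changes the dual variables only logarithmically many times. Each change is determined by one primal vector, which can be recorded with few bits. When a term is visited, its dual variable is rebuilt from this record, used, and discarded.

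Under (2), RPA attains the optimal number of passes with $\mathcal O(d\log2\kappa)$ words, and comes within a factor of about $\kappa^\eta$ of it with $\mathcal O(d)$ words (Theorems 1 and 3). The cost is a logarithmic number of proximal calls per visit. For polyhedral terms two calls suffice, with constants that depend on the instance (Theorem 2). No deterministic choice of stepsizes, restarts or extrapolation gives a dimension-free linear rate with plain proximal averages (Theorem 4).

Several ingredients are known. The outer iteration is the proximal method of multipliers (Rockafellar 1976), whose linear convergence under an error bound goes back to Luque (1984). Tran-Dinh et al. (2020) combine accelerated smoothing with a moving, explicitly stored dual center. Recomputing a large iterate from a small history is used in streaming algorithms for matching (Ahn and Guha 2013; Assadi et al. 2022). Lemma 2 rests on exact regularization of linear programs (Mangasarian and Meyer 1979). Our lower bounds use resisting oracles in the manner of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

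Section 2 introduces a recentered form of the proximal average. Section 3 presents the two algorithms with upper and lower bounds. Section 4 treats the two Lasso models, and Section 5 concludes. All proofs are in the supplemental material that follows the references.

We write $\operatorname{Prox}_g^\gamma(x)=\arg\min_y g(y)+\frac1{2\gamma}\|y-x\|^2$ and $\alpha_{\min}=\min_i\alpha_i$. As a set of saddle points, $Z^*$ is a product $X^*\times U^*$. Hence $s^*=-\nabla f(x^*)=\mathcal B^*u^*$ is the same for all solutions. A *pass* visits each term once, and a visit may call that term's oracles several times. Oracles answer to any requested precision. Memory counts everything the method holds, including oracle inputs and outputs. It excludes the read-only problem data and the internal workspace of the oracles.

## 2 Recentered Proximal Average and Its Dual Formulation

We first move the center of the usual dual regularization away from the origin.

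**Definition 1** *For $c>0$ and $u\in\mathbb U$, let*

$$G_c(x;u)=\max_{v\in\mathbb U}\Big\{\langle\mathcal Bx,v\rangle-h(v)-\frac1{2c}\|v-u\|^2\Big\}.$$

The maximizer is $P_c(x,u)=\operatorname{Prox}_h^c(u+c\mathcal Bx)$. By Moreau's identity its components are

$$P_c(x,u)_i=u_i+cB_ix-c\operatorname{Prox}_{g_i}^{1/c}(B_ix+u_i/c). \tag{3}$$

The map $P_c$ is $c$-Lipschitz in $x$ and nonexpansive in $u$. The function $G_c(\cdot\,;u)$ is convex, with gradient $\mathcal B^*P_c(\cdot,u)$.

**Remark 1** If $B_i=I$ and $\gamma=1/c$, then $x-\gamma\nabla G_c(x;0)=\sum_i\alpha_i\operatorname{Prox}_{g_i}^\gamma(x)$. This is the proximal average step of PA-APG and APA-APG. Those methods reduce its bias by taking $\gamma$ small. We keep $\gamma$ fixed and move $u$.

The next lemma, essentially due to Rockafellar (1976), shows that a smooth problem in only $d$ variables controls a full primal-dual step. Let $\mathcal J_c=(I+cT)^{-1}$.

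**Lemma 1** *Let $c\ge2$, $z=(x,u)$ and*

$$\Phi_z(y)=f(y)+G_c(y;u)+\frac1{2c}\|y-x\|^2 .$$

*Then $\Phi_z$ is $1/c$-strongly convex with a $2c$-Lipschitz gradient, and its minimizer is the first component of $\mathcal J_cz$. For every $y$,*

$$\|(y,P_c(y,u))-\mathcal J_cz\|^2\le2c\,(\Phi_z(y)-\min\Phi_z).$$

For polyhedral terms, a single vector in $\mathbb R^d$ can encode an exact dual solution.

**Lemma 2** *Suppose every $g_i$ has a polyhedral epigraph, and let $u^\circ$ be the least-norm element of $U^*$. There is $a_0\ge1$ such that, for every $a\ge a_0$, the set*

$$W=\{w:\nabla G_a(w;0)=s^*\}$$

*is nonempty and $P_a(w,0)=u^\circ$ for all $w\in W$.*

## 3 Replayed Proximal Average Method

Both algorithms use a restarted accelerated gradient routine.

**Procedure** $\mathrm{AG}(\Phi,x,c,p)$

> Set $y:=x$ and $K:=\lceil6c\rceil$.
>
> Repeat $p$ times: set $v:=y$, and for $k=0,\dots,K-1$, with $\tau_k=2/(k+2)$, do
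> $$q:=(1-\tau_k)y+\tau_kv,\qquad y:=q-\tfrac1{2c}\nabla\Phi(q),\qquad v:=v+(y-q)/\tau_k .$$
> Return $y$.

**Algorithm 1** RPA1

> **Parameters:** $\kappa$, $R$, $\epsilon$, and a power of two $\Lambda\ge2$.
>
> Set $c=\lceil4\kappa\Lambda\rceil$, $m=\lceil\log_\Lambda(R/\epsilon)\rceil$ and $D_j=R\Lambda^{-j}$. Let $H$ be the least power of two with $H\ge4c\sqrt d$, and set $\rho_j=D_{j+1}/H$. Start from $z^0=(x^0,u^0)=0$.
>
> **for** $j=0,\dots,m-1$ **do**
> 1. $y:=\mathrm{AG}(\Phi_{z^j},x^j,c,2+\log_2\Lambda)$.
> 2. Round $(y-x^j)/\rho_j$ to the nearest $n^j\in\mathbb Z^d$, and append $n^j$ to the record.
> 3. Define $x^{j+1}=x^j+\rho_jn^j$ and $u^{j+1}=P_c(x^{j+1},u^j)$. Do not store $u^{j+1}$.
>
> **Replay.** Evaluate $\nabla\Phi_{z^j}(q)$ in one pass. On visiting term $i$, read the record to generate $x^1,\dots,x^j$ in turn, and apply (3) along this sequence to rebuild $u_i^j$. Apply (3) once more at $q$, and add $\alpha_iB_i^\top P_c(q,u^j)_i$ to an accumulator.

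**Algorithm 2** RPA2, for polyhedral terms

> **Parameters:** $a\ge1$, $b\ge\max(a,2)$, and starting points $x^0,w^0$. Set $c=b^2$ and $p=\lceil\log_2c\rceil$.
>
> **for** $j=0,1,\dots$ **do**
> 1. Define $z^j=(x^j,P_a(w^j,0))$. Its dual components are rebuilt from $w^j$ at each visit.
> 2. $x^{j+1}:=\mathrm{AG}(\Phi_{z^j},x^j,c,p)$.
> 3. $w^{j+1}:=\mathrm{AG}(\Psi_j,w^j,b,p)$, where $\Psi_j(w)=G_a(w;0)+\langle\nabla f(x^{j+1}),w\rangle+\frac1{2b}\|w-w^j\|^2$.

**Remark 2** **(1)** In RPA1, $x^m=\sum_j\rho_jn^j$ is a signed-digit expansion in base $\Lambda$. The record consists of these digits and nothing else.

**(2)** In neither algorithm does the proximal stepsize tend to zero.

**(3)** Both algorithms call each proximal mapping repeatedly within an iteration, so the lifting bound of Malitsky and Tam (2023) does not apply to them.

### Complexity Analysis

A memory bound in bits requires control of rounding errors. We call a run of AG *$\delta$-accurate* if each new $y$ and $v$ lies within $\delta$ of the result of an exact step from the stored previous pair.

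**Lemma 3** *Let $c\ge1$, and let $\Phi$ be $1/c$-strongly convex with a $2c$-Lipschitz gradient and minimizer $\hat x$. For $p\ge1$, the output $y$ of a $\delta$-accurate run of $\mathrm{AG}(\Phi,x,c,p)$ satisfies*

$$\|y-\hat x\|\le\sqrt{2c(\Phi(y)-\Phi(\hat x))}\le2^{-p}\|x-\hat x\|+K(K+1)\delta .$$

In the next lemma, $u^j$ denotes the exact dual vector defined by the record. The algorithm only computes approximations to its components.

**Lemma 4** *Suppose $\operatorname{dist}(0,Z^*)\le R$ and (2) holds on the ball $\|z\|\le3R$. Suppose every run of AG in RPA1 is $\delta$-accurate with $K(K+1)\delta\le D_m/4$. Then for $0\le j<m$,*

$$\operatorname{dist}(z^{j+1},Z^*)\le D_{j+1},\qquad\|z^{j+1}-z^j\|\le2D_j,\qquad\|n^j\|\le16c\Lambda\sqrt d .$$

The last bound does not grow with $j$. Every stage therefore needs the same number of bits, however accurate the iterate has become.

**Theorem 1** *Suppose $\operatorname{dist}(0,Z^*)\le R$, (2) holds on the ball $\|z\|\le3R$, and $0<\epsilon\le R/2$. Let a word consist of*

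$$\ell=\Big\lceil\log_2\frac{2\kappa\Lambda dR}{\alpha_{\min}\epsilon}\Big\rceil$$

*bits. RPA1 can be implemented in finite precision so that $\operatorname{dist}(z^m,Z^*)\le\epsilon$, using*

$$\mathcal O\Big(\kappa\Lambda\log\frac{\Lambda R}\epsilon\Big)\ \text{passes}\qquad\text{and}\qquad\mathcal O\Big(d\Big(1+\frac{\log\kappa}{\log\Lambda}\Big)\Big)\ \text{words}.$$

*Each pass makes one gradient call and at most $m$ proximal calls per term. In particular:*

1. *$\Lambda=2$ gives $\mathcal O(\kappa\log(R/\epsilon))$ passes and $\mathcal O(d\log2\kappa)$ words.*
2. *For $0<\eta\le1$, the least admissible $\Lambda\ge\kappa^\eta$ gives $\mathcal O(\kappa^{1+\eta}\log(\kappa R/\epsilon))$ passes and $\mathcal O(d/\eta)$ words.*

*All implied constants are absolute.*

**Remark 3** **(1)** The memory depends on $N$ only through the term $\log(1/\alpha_{\min})$ in the word length. One further pass streams out the dual solution, to within the working precision.

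**(2)** Fix an integer $m$ and take the least admissible $\Lambda\ge(R/\epsilon)^{1/m}$. Then $m+\mathcal O(1)$ ordinary vectors and $m$ calls per visit give $\mathcal O(\kappa(R/\epsilon)^{1/m}\log(R/\epsilon))$ passes.

For polyhedral terms the history can be dropped altogether.

**Theorem 2** *Suppose every $g_i$ has a polyhedral epigraph and (2) holds on every ball, with a constant that may depend on the ball. The latter is automatic if $f$ is quadratic. For every $a\ge a_0$ and every starting pair, there is $b_0$ such that for $b\ge b_0$, RPA2 in exact arithmetic satisfies*

$$\operatorname{dist}(z^j,Z^*)\le2^{-j}\big(\operatorname{dist}(x^0,X^*)+a\operatorname{dist}(w^0,W)\big).$$

*It stores an absolute constant number of vectors. Each iteration makes $\mathcal O(c\log c)$ passes, with at most two proximal calls per term per pass.*

### Lower Bounds

The first lower bound shows that more memory cannot improve the order of the pass count in Theorem 1(1). Applegate et al. (2023) prove a related bound for span-respecting primal-dual methods.

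**Theorem 3** *Let $\kappa\ge4$ and $d\ge Q+2k+\lceil\kappa\rceil+2$. Consider any deterministic method that makes at most $k$ passes and $Q$ proximal calls. There is an instance with $N=2$, $B_i=I$, $f=0$, $\operatorname{dist}(0,Z^*)\le1$ and (2) valid everywhere, on which its output satisfies*

$$\operatorname{dist}(x,X^*)\ge\tfrac12\exp\big(-4(2k+1)/\kappa\big).$$

The second lower bound shows that plain proximal averages cannot achieve this rate. We use a criterion for (2) that is also needed in Section 4.

**Lemma 5** *Let $f$ be $\mu$-strongly convex, and let $x^*$ solve (1). Suppose $\operatorname{dist}(u,U^*)\le C(\|r\|+\|x-x^*\|)$ whenever $r\in T(x,u)$. Then (2) holds everywhere with $\kappa=2C+(C+1)^2/\mu$.*

**Theorem 4** *Let $k\ge1$ and $d\ge5k+1$. Consider any deterministic method that accesses the terms only through $k$ evaluations of $(x,\gamma)\mapsto\sum_i\alpha_i\operatorname{Prox}_{g_i}^\gamma(x)$, at adaptively chosen $x$ and $\gamma>0$. There is an instance with*

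- *$N=2$, $B_i=I$, $f=\frac12\|\cdot\|^2$ and $1$-Lipschitz polyhedral $g_i$,*
- *$\operatorname{dist}(0,Z^*)\le1$ and (2) valid everywhere with $\kappa=100$,*

*on which its output satisfies $\|x-x^*\|\ge1/(23k^2)$.*

On these instances, reaching accuracy $\epsilon$ takes $\Omega(\epsilon^{-1/2})$ proximal averages in the worst case. RPA1 takes $\mathcal O(\log^2(1/\epsilon))$ proximal calls, with an absolute constant.

## 4 Applications

We check the hypotheses for the two models studied by Shen et al. (2017).

### Overlapping Group Lasso

Here $B_i$ selects the coordinates of group $i$, and $g_i=\lambda_i\|\cdot\|$ with $\lambda_i>0$.

**Proposition 1** *Suppose $f$ is strongly convex and some $(x^*,\bar u)\in Z^*$ satisfies $\|\bar u_i\|<\lambda_i$ whenever $B_ix^*=0$. Then (2) holds everywhere for some $\kappa$.*

Under these two conditions Theorem 1 applies, with arbitrary overlaps and without uniqueness of the multipliers.

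### Graph-Guided Fused Lasso

Here $f$ is a least-squares loss. An edge $(i,j)$ contributes a positive multiple of $|\cdot|$ composed with $x\mapsto(x_i-x_j)/\sqrt2$. A solution exists because the objective is convex, piecewise linear-quadratic and bounded below. The terms are polyhedral and $f$ is quadratic, so Theorems 1 and 2 apply to every graph and every design matrix. In particular, RPA2 with large enough parameters converges linearly while storing $\mathcal O(d)$ numbers, whatever the number of edges.

## 5 Conclusions

Under an error bound, linear convergence in the number of passes does not require storing a dual variable for each term. Replaying the digits of the primal iterate attains the optimal pass count with $\mathcal O(d\log2\kappa)$ words. Plain proximal averages cannot attain it with any amount of memory.

Three limitations remain. For general terms, RPA1 makes $\mathcal O(\kappa\log^2(R/\epsilon))$ proximal calls per term, and we do not know whether the extra logarithm is necessary. We do not obtain the optimal pass count and $\mathcal O(d)$ words simultaneously for unbounded $\kappa$. The thresholds in Theorem 2 depend on the instance and are not quantified. We have not tested the methods numerically.

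## Supplemental Material

The operator $T$ is maximal monotone, so $\mathcal J_c$ is firmly nonexpansive and fixes $Z^*$. Thus

$$\|z-\mathcal J_cz\|\le\operatorname{dist}(z,Z^*),\qquad(z-\mathcal J_cz)/c\in T(\mathcal J_cz). \tag{4}$$

The same facts hold for the proximal mapping of a convex function and its set of minimizers.

### Proof of Lemma 1

The gradient of $\Phi_z$ has Lipschitz constant $1+c+1/c\le2c$. Let $\hat x$ be its minimizer and put $\hat u=P_c(\hat x,u)$. The optimality conditions for $\hat x$ and $\hat u$ are

$$(x-\hat x)/c=\nabla f(\hat x)+\mathcal B^*\hat u,\qquad(u-\hat u)/c\in\partial h(\hat u)-\mathcal B\hat x .$$

These say that $(\hat x,\hat u)=\mathcal J_cz$. They also say that $(\hat x,\hat u)$ is the saddle point of

$$\mathcal L(y,v)=f(y)+\langle\mathcal By,v\rangle-h(v)+\tfrac1{2c}\|y-x\|^2-\tfrac1{2c}\|v-u\|^2 .$$

The function $\mathcal L(y,\cdot)$ is $1/c$-strongly concave and is maximized at $v=P_c(y,u)$. The function $\mathcal L(\cdot,\hat u)$ is $1/c$-strongly convex and is minimized at $\hat x$. Therefore

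$$\Phi_z(y)\ge\mathcal L(y,\hat u)+\tfrac1{2c}\|v-\hat u\|^2\ge\Phi_z(\hat x)+\tfrac1{2c}\big(\|y-\hat x\|^2+\|v-\hat u\|^2\big).\qquad\square$$

### Proof of Lemma 2

Let $\mathcal A=\{u:\mathcal B^*u=s^*\}$ and fix $x^*\in X^*$. The set $U^*$ consists of the points of $\mathcal A$ that minimize $h-\langle\mathcal Bx^*,\cdot\rangle$ over $\mathbb U$. The linear term is constant on $\mathcal A$, so $U^*=\arg\min_{\mathcal A}h$.

Since $h$ is polyhedral, the error bound for linear inequalities (Hoffman 1952) gives $\nu>0$ such that

$$h(u)-h(u^\circ)\ge\nu\operatorname{dist}(u,U^*)\qquad(u\in\mathcal A).$$

Let $u'$ be the projection of $u$ onto $U^*$. Because $u^\circ$ has least norm, $\langle u^\circ,u'-u^\circ\rangle\ge0$. Hence

$$\tfrac12\|u\|^2-\tfrac12\|u^\circ\|^2\ge\langle u^\circ,u-u'\rangle\ge-\|u^\circ\|\operatorname{dist}(u,U^*).$$

For $a\ge a_0:=\max(1,\|u^\circ\|/\nu)$, it follows that $u^\circ$ is the unique minimizer of $h+\frac1{2a}\|\cdot\|^2$ on $\mathcal A$.

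The subdifferential sum rule for polyhedral functions needs no qualification. So there is $w$ with $\mathcal Bw\in\partial h(u^\circ)+u^\circ/a$. This means $P_a(w,0)=u^\circ$, and thus $w\in W$.

Conversely, let $w\in W$. Then $P_a(w,0)$ lies in $\mathcal A$ and minimizes $h+\frac1{2a}\|\cdot\|^2-\langle\mathcal Bw,\cdot\rangle$. The linear term is again constant on $\mathcal A$, so $P_a(w,0)=u^\circ$. $\square$

### Proof of Lemma 3

The first inequality is strong convexity. For the second, put $L=2c$ and $\Phi^*=\Phi(\hat x)$. An exact step $(y,v)\mapsto(y',v')$ satisfies, for every $\xi$,

$$\Phi(y')\le\Phi(\xi)+\tfrac L2\big(\|\xi-q\|^2-\|\xi-y'\|^2\big).$$

Take $\xi=(1-\tau_k)y+\tau_k\hat x$. Then $\xi-q=\tau_k(\hat x-v)$ and $\xi-y'=\tau_k(\hat x-v')$, so convexity gives

$$\tfrac{(k+2)^2}{2L}(\Phi(y')-\Phi^*)+\|v'-\hat x\|^2\le\tfrac{k(k+2)}{2L}(\Phi(y)-\Phi^*)+\|v-\hat x\|^2 .$$

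Within one block of $K$ steps, define $\mathcal E_0=\|y^0-\hat x\|$ and

$$\mathcal E_k=\Big(\tfrac{(k+1)^2}{2L}(\Phi(y^k)-\Phi^*)+\|v^k-\hat x\|^2\Big)^{1/2}\qquad(k\ge1).$$

An exact step does not increase this quantity. The inequality $\|\nabla\Phi\|^2\le2L(\Phi-\Phi^*)$ shows that $\sqrt{\Phi-\Phi^*}$ is $\sqrt{L/2}$-Lipschitz. Errors of size $\delta$ in $y'$ and $v'$ therefore give

$$\mathcal E_{k+1}\le\mathcal E_k+\tfrac{k+2}2\delta+\delta\le\mathcal E_k+(k+2)\delta .$$

Hence $\mathcal E_K\le\mathcal E_0+K(K+1)\delta$, and

$$\sqrt{2c(\Phi(y^K)-\Phi^*)}\le\frac{\sqrt8\,c}{K+1}\mathcal E_K\le\tfrac12\big(\|y^0-\hat x\|+K(K+1)\delta\big).$$

The left side bounds the initial distance for the next block. Iterating over $p$ blocks proves the claim. $\square$

### Proof of Lemma 4

Fix $z^*\in Z^*$ with $\|z^*\|\le R$. We prove by induction that

$$\operatorname{dist}(z^j,Z^*)\le D_j,\qquad\|z^j-z^*\|\le R+\tfrac34\sum_{l=1}^jD_l .$$

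Both statements hold for $j=0$. Assume them for $j$, and put $\hat z=\mathcal J_cz^j$. Since $\sum_{l\ge1}D_l\le R$, nonexpansiveness gives $\|\hat z\|\le3R$. By (2) and (4),

$$\|\hat z-z^j\|\le D_j,\qquad\operatorname{dist}(\hat z,Z^*)\le\kappa D_j/c\le D_{j+1}/4 .$$

By Lemmas 1 and 3, the output $y$ of AG satisfies

$$\|(y,P_c(y,u^j))-\hat z\|\le\frac{D_j}{4\Lambda}+\frac{D_m}4\le\frac{D_{j+1}}2 .$$

Rounding moves $y$ by at most $\rho_j\sqrt d/2$, and the map $y\mapsto(y,P_c(y,u^j))$ is $2c$-Lipschitz. Rounding therefore adds an error of at most $c\rho_j\sqrt d\le D_{j+1}/4$. Thus $\|z^{j+1}-\hat z\|\le\frac34D_{j+1}$, which proves both induction statements for $j+1$.

It also gives $\|z^{j+1}-z^j\|\le2D_j$. Finally, $\|n^j\|\le2D_j/\rho_j=2\Lambda H\le16c\Lambda\sqrt d$. $\square$

### Proof of Theorem 1

Choose $\delta=D_m/(4K(K+1))$. Lemma 4 gives $\operatorname{dist}(z^m,Z^*)\le D_m\le\epsilon$.

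*Passes.* There are $m(2+\log_2\Lambda)K$ evaluations of a gradient $\nabla\Phi_{z^j}$, each taking one pass. We have $m\log_2\Lambda\le\log_2(\Lambda R/\epsilon)$ and $K=\mathcal O(\kappa\Lambda)$, which gives the stated count. A visit at stage $j$ makes $j+1\le m$ proximal calls.

*The record.* Encode each integer $t$ by a self-delimiting binary code of length $\mathcal O(1+\log(1+|t|))$. By Lemma 4, the entries of $n^j$ have mean absolute value at most $16c\Lambda$. By concavity of the logarithm, $n^j$ takes $\mathcal O(d\log(\kappa\Lambda))$ bits. The whole record takes

$$\mathcal O\big(dm\log(\kappa\Lambda)\big)=\mathcal O\big(d\ell\,(1+\log\kappa/\log\Lambda)\big)$$

bits. It is read sequentially, with one vector holding the running value of $x^l$.

*Working precision.* Apart from the record, the method holds a constant number of vectors and counters. Represent vectors in fixed point, in units of $R$. The points $x^l$ are then exact dyadic vectors with $\mathcal O(\ell)$ bits per entry.

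We first bound magnitudes. The proof of Lemma 4 gives $\|z^j\|\le3R$. The bounds on $\mathcal E_k$, with strong convexity, keep all inner iterates within $\operatorname{poly}(c)R$ of the origin. We also have

$$\|\nabla f(x^*)\|\le\|u^*\|\le R,\qquad\|u_i\|\le\alpha_{\min}^{-1/2}\|u\|,\qquad\|B_i\|\le\alpha_{\min}^{-1/2}.$$

Together with (3) and the Lipschitz properties of $P_c$ and $\nabla f$, these bound every intermediate vector by $\operatorname{poly}(c,1/\alpha_{\min})R$.

Now suppose each vector operation and oracle answer has error at most $\delta'$ per entry. The map (3) is nonexpansive in $u_i$, so errors along a replay accumulate additively. The accumulator has $N\le1/\alpha_{\min}$ summands. One step of AG therefore has error at most $\operatorname{poly}(c,m,d,1/\alpha_{\min})\delta'$.

Since $D_m\ge\epsilon/\Lambda$ and $m\le\ell$, a choice of $\delta'$ with $\log(R/\delta')=\mathcal O(\ell)$ makes every run $\delta$-accurate. The working vectors thus take $\mathcal O(d\ell)$ bits. The two special cases follow by substituting $\Lambda$. $\square$

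### Proof of Theorem 2

We use the following result of Robinson (1981). Suppose the graph of a set-valued map $S$ is a finite union of polyhedra and $S^{-1}(0)\ne\emptyset$. Then there are $C,\varrho>0$ such that $\operatorname{dist}(z,S^{-1}(0))\le C\|r\|$ whenever $r\in S(z)$ and $\|r\|\le\varrho$. On any ball, the restriction on $\|r\|$ can be dropped by enlarging $C$.

If $f$ is quadratic, this result applies to $T$. It always applies to the piecewise affine gradient of

$$\psi=G_a(\cdot\,;0)-\langle s^*,\cdot\rangle,$$

whose set of minimizers is $W$.

Put $E_j=\operatorname{dist}(x^j,X^*)+a\operatorname{dist}(w^j,W)$. Lemma 2 and the Lipschitz property of $P_a$ give $\operatorname{dist}(z^j,Z^*)\le E_j$. We prove by induction that

$$E_{j+1}\le E_j/2,\qquad\|x^{j+1}-x^j\|\le2E_j,\qquad\|w^{j+1}-w^j\|\le2E_j . \tag{5}$$

Assume (5) for all earlier indices. Then $x^j$ and $w^j$ lie within $4E_0$ of their starting points. Put $\hat z=\mathcal J_cz^j$ and $\bar w=\operatorname{Prox}_\psi^b(w^j)$. By (4), these lie within $E_j\le E_0$ of $z^j$ and $w^j$ respectively. They therefore lie in balls that do not depend on $j$ or $b$. Let $\kappa$ and $\kappa'$ be error bound constants for $T$ and $\nabla\psi$ on these balls, and take $b\ge\kappa+3$.

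*The update of $x$.* Lemmas 1 and 3, together with (2) and (4), give

$$\operatorname{dist}(x^{j+1},X^*)\le(\kappa+1)E_j/c,\qquad\|x^{j+1}-x^j\|\le2E_j .$$

Hence $e=\nabla f(x^{j+1})+s^*$ satisfies $\|e\|\le(\kappa+1)E_j/c$.

*The update of $w$.* The minimizer of $\Psi_j$ is $\hat w=\operatorname{Prox}_\psi^b(w^j-be)$. Thus

$$\|\hat w-\bar w\|\le b\|e\|\le(\kappa+1)E_j/b,$$

and in particular $\|\hat w-w^j\|\le2E_j$. The gradient of $\Psi_j$ has Lipschitz constant $a+1/b\le2b$, so Lemma 3 gives $\|w^{j+1}-\hat w\|\le2E_j/c$. Consequently

$$\|w^{j+1}-\bar w\|\le(\kappa+3)E_j/b\le E_j,$$

which gives $\|w^{j+1}-w^j\|\le2E_j$. Moreover,

$$\operatorname{dist}(\bar w,W)\le\kappa'\|\nabla\psi(\bar w)\|=\kappa'\|w^j-\bar w\|/b\le\kappa'E_j/b .$$

Combining these estimates,

$$E_{j+1}\le\Big(\frac{\kappa+1}{b^2}+\frac{a(\kappa+\kappa'+3)}b\Big)E_j .$$

The factor is at most $1/2$ for all large $b$, which proves (5).

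A visit in step 2 applies (3) twice, and a visit in step 3 applies it once. Only $x^j$, $w^j$ and a constant number of work vectors are stored. The pass count follows from the definition of AG. $\square$

### Proof of Theorem 3

Set $\theta=1-2/\kappa$ and $n=2k+1+\lceil\kappa\rceil$. For orthonormal vectors $e_1,\dots,e_n$ to be chosen, and $e_0=0$, consider the equations

$$\langle e_j-\theta e_{j-1},x\rangle=\beta_j\quad(1\le j\le n),\qquad\beta_1=\sqrt{1-\theta^2},\quad\beta_j=0\ \ (j>1).$$

Write them as $Ax=\beta$. Let $g_1$ and $g_2$ be the indicator functions of the odd and the even equations, with weights $1/2$.

*The error bound.* The smallest singular value of $A$ is at least $1-\theta$. Rows of the same parity are orthogonal and have norm at most $\sqrt2$. All rows are independent, so $U^*=\{0\}$. Solutions satisfy $\langle e_j,x\rangle=\beta_1\theta^{j-1}$, so $\operatorname{dist}(0,Z^*)\le1$.

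Let $(r_0,r_1,r_2)\in T(x,u)$. Then $x+r_i$ satisfies the equations of $g_i$, and $u_i$ is a combination of their rows. Let $\lambda\in\mathbb R^n$ collect the coefficients of both combinations, so that $r_0=\frac12A^\top\lambda$. We obtain

$$\|u\|\le\|\lambda\|\le\kappa\|r_0\|,\qquad\operatorname{dist}(x,X^*)^2\le\frac{\|Ax-\beta\|^2}{(1-\theta)^2}\le\kappa^2\,\frac{\|r_1\|^2+\|r_2\|^2}2 .$$

This is (2).

*The resisting oracle.* Divide the calls into maximal runs addressed to the same term. After inserting an empty first run if necessary, there are at most $p=2k+1$ runs, and the odd runs call $g_1$.

At the start of run $j$, choose $e_j$ orthogonal to all earlier queries and all vectors already chosen. At the end, choose the remaining vectors orthogonal also to all queries and to the output. The bound on $d$ allows these choices.

A query in run $j$ is orthogonal to every $e_l$ with $l>j$. It therefore satisfies all equations of the queried term with index at least $j+2$. Its projection depends only on $e_1,\dots,e_j$, so the answers are consistent with the final instance.

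The output is orthogonal to $e_{p+1},\dots,e_n$. Hence

$$\operatorname{dist}(x,X^*)^2\ge\theta^{2p}\big(1-\theta^{2(n-p)}\big)\ge\theta^{2p}/4 .$$

Finally, $\theta\ge e^{-4/\kappa}$ because $\kappa\ge4$. $\square$

### Proof of Lemma 5

Let $r\in T(z)$ and $D=\operatorname{dist}(z,Z^*)$, and let $z^*$ be the nearest solution. Monotonicity of $\partial h$ and strong convexity of $f$ give

$$\mu\|x-x^*\|^2\le\langle r,z-z^*\rangle\le\|r\|D .$$

Therefore

$$D\le C\|r\|+(C+1)\sqrt{\|r\|D/\mu}\le C\|r\|+\frac D2+\frac{(C+1)^2}{2\mu}\|r\| .\qquad\square$$

### Proof of Theorem 4

Set $n=4k$ and $\sigma=n^{-3/2}$. For orthonormal $e_1,\dots,e_n$ to be chosen, let

$$S=\sigma\operatorname{conv}\{e_1,\dots,e_n\},\qquad\zeta=\sigma\sum_{l=1}^n\Big(l-\frac{n+1}2\Big)e_l .$$

The two terms have weights $1/2$ and are

$$g_\pm(x)=\sigma\max_l\langle e_l,x\rangle\pm\langle\zeta,x\rangle .$$

They are $1$-Lipschitz, since $\|\zeta\|^2\le1/12$ and $\sigma\le1/8$. The solution is $x^*=-s^*$, where $s^*=\frac\sigma n\sum_le_l$. The optimal multipliers are exactly the pairs $u_\pm=\pm\zeta+p_\pm$ with $p_\pm\in S$ and $p_++p_-=2s^*$. Taking $p_\pm=s^*$ gives

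$$\operatorname{dist}(0,Z^*)^2\le2\|s^*\|^2+\|\zeta\|^2\le1 .$$

*The error bound.* If $r\in T(x,u)$, then $u_\pm=\pm\zeta+p_\pm$ for some $p_\pm\in S$. The vector $\Delta=(p_++p_-)/2-s^*$ satisfies $\|\Delta\|\le\|r\|+\|x-x^*\|$.

Work in the coordinates $e_l$, and put $t=2\sigma/n$. Since $0\le p_{+,l}\le t+2\Delta_l$, the clipped vector $q_l=\min(p_{+,l},t)$ satisfies

$$\|q-p_+\|\le2\|\Delta\|,\qquad0\le\omega:=\sigma-\sum_lq_l\le2\sqrt n\,\|\Delta\| .$$

Define $p'_{+,l}=q_l+\frac\omega{\sigma+\omega}(t-q_l)$ and $p'_{-,l}=t-p'_{+,l}$. Both vectors belong to $S$, and their sum is $2s^*$. Also

$$\|p'_+-q\|\le(\omega/\sigma)\,t\sqrt n\le4\|\Delta\| .$$

Thus $\|p'_+-p_+\|\le6\|\Delta\|$ and $\|p'_--p_-\|\le8\|\Delta\|$. Lemma 5 applies with $C=8$ and $\mu=1$, and gives (2) with constant $97\le100$.

*The resisting oracle.* With $\Pi_S$ denoting projection onto $S$, the answer to a query $(x,\gamma)$ is

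$$x-\tfrac\gamma2\big[\Pi_S(x/\gamma-\zeta)+\Pi_S(x/\gamma+\zeta)\big].$$

The projection of a vector with coordinates $w_l$ has coordinates $(w_l-\lambda)_+$, where $\lambda$ makes their sum equal to $\sigma$. In particular, coordinate $l$ of the projection vanishes if $w_l\le w_{l'}-\sigma$ for some $l'$.

On receiving query $j$, choose $e_j$ and $e_{n+1-j}$ orthogonal to each other, to all queries so far, and to the vectors already chosen. At the end, choose the remaining $2k$ vectors orthogonal also to all queries and to the output. The bound on $d$ allows these choices.

Query $j$ is then orthogonal to $e_l$ for $j\le l\le n+1-j$. On this range the coordinates of $x/\gamma\pm\zeta$ form an arithmetic progression with gap $\sigma$. Neither projection uses an index strictly inside the range. So the answer depends only on vectors already chosen.

The output is orthogonal to $2k$ of the vectors $e_l$. Therefore

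$$\|x-x^*\|\ge\frac\sigma n\sqrt{2k}=\frac1{16\sqrt2\,k^2}\ge\frac1{23k^2}.\qquad\square$$

### Proof of Proposition 1

Let $\mathcal I=\{i:B_ix^*\ne0\}$, and let $\mathcal A$ be the affine set defined by $\mathcal B^*u=s^*$ and $u_i=\bar u_i$ for $i\in\mathcal I$. Then $U^*$ consists of the points of $\mathcal A$ with $\|u_i\|\le\lambda_i$ for $i\notin\mathcal I$.

Let $r\in T(x,u)$ and $t=\|r\|+\|x-x^*\|$. Below, $C_1,C_2,C_3$ depend only on the instance. We have $\|\mathcal B^*u-s^*\|\le t$ and $u_i\in\partial g_i(B_ix+r_i)$. In particular $\|u_i\|\le\lambda_i$ for all $i$, and

$$\|u_i-\bar u_i\|\le2\lambda_i\,\frac{\|B_i(x-x^*)+r_i\|}{\|B_ix^*\|}\le C_1t\qquad(i\in\mathcal I).$$

So the projection $u'$ of $u$ onto $\mathcal A$ satisfies $\max_i\|u_i'-u_i\|\le C_2t$.

Choose $\nu>0$ with $\|\bar u_i\|\le\lambda_i-\nu$ for all $i\notin\mathcal I$, and put $\theta=C_2t/(C_2t+\nu)$. Then $(1-\theta)u'+\theta\bar u$ belongs to $U^*$. Since $\|u'-\bar u\|\le\|u-\bar u\|$ is bounded, this point lies within $C_3t$ of $u$. Lemma 5 completes the proof. $\square$
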